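# Vector Retrieval with Similarity and Diversity: Exactly How Well Can It Be Approximated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector Retrieval with Similarity and Diversity (VRSD) asks for $k$ candidate vectors whose sum has the largest cosine similarity with a query. Gao, Deng and Zhang proved that deciding whether cosine $1$ is attainable is NP-complete. Their reduction uses large, unnormalized vectors and leaves the approximability of the problem open. We determine it. For unit candidates that each have cosine at least $\rho>0$ with the query, a deterministic polynomial-time algorithm attains a cosine $s>0$ with
$$\frac1{s^2}\le\frac1{\mathrm{OPT}^2}+\frac1k\Big(\frac1{\rho^2}-\frac1{\mathrm{OPT}^2}\Big).$$
Reducing the last term by any constant factor is NP-hard, throughout the range $\rho<\mathrm{OPT}\le1$. It is also W[1]-hard in the parameter $k$, by a direct reduction from Clique that uses no PCP theorem and no gap hypothesis. Under Gap-ETH, it cannot be done with exponent $o(k)$ in the running time. For nonnegative candidates of arbitrary lengths, the optimal polynomial-time approximation ratio is exactly $1/\sqrt2$ unless P = NP.

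## 1 Introduction

A retrieval system that supplies passages to a language model has room for only a few of them. The passages should match the query without repeating one another. Maximal Marginal Relevance [2] trades these goals against each other through a weight chosen by the user. Gao, Deng and Zhang [1] proposed the VRSD objective, which needs no weight: select $k$ vectors whose sum points as nearly as possible in the direction of the query.

The main theorem of [1] states that deciding whether the best cosine equals $1$ is NP-complete. Its proof encodes Subset Sum in the plane, so it gives only weak NP-hardness. It does not address normalized embeddings, small $k$, or answers that are close to optimal. We know of no later approximation guarantee or approximation threshold for VRSD.

We show that one function describes what efficient algorithms can achieve. Call $\cos(d,q)$ the *relevance* of a candidate $d$ to the query $q$. For $0<\rho\le c\le1$, define
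$$\Gamma_\lambda(c,\rho,k)=\Big[\frac1{c^2}+\frac\lambda k\Big(\frac1{\rho^2}-\frac1{c^2}\Big)\Big]^{-1/2}.\tag{1}$$
Here $c$ stands for the optimal cosine and $\rho$ for a lower bound on relevance, such as the cutoff of a first retrieval stage. The value $\lambda=0$ corresponds to exact optimization. The boundary of tractability lies at $\lambda=1$.

The paper makes three contributions.

- **Exact approximation threshold.** For unit vectors, cosine $\Gamma_1$ is attainable in polynomial time (Theorem 2). For every $\varepsilon>0$, exceeding $\Gamma_{1-\varepsilon}$ is NP-hard (Theorem 1). For nonnegative vectors, the same theorems give the tight ratio $1/\sqrt2$.
- **The same threshold for small $k$.** Exceeding $\Gamma_{1-\varepsilon}$ is W[1]-hard, so time $f(k)$ times a polynomial does not help unless FPT = W[1]. This is the main technical step (Lemma 3), and it does not rely on the Parameterized Inapproximability Hypothesis (PIH).
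- **Optimal cost of accuracy.** For fixed $\rho$, a $(1-\alpha)$-approximation takes time polynomial in the input with exponent $O(1/\alpha)$. Under Gap-ETH, this order is optimal (Corollary 2).

The closest earlier threshold is the factor $2$ of Paccagnan and Gairing [6] for linear congestion games. Like their proof, our NP-hardness proof adapts Feige's partition systems [3]. Our algorithm derandomizes a sampling method of Brewer [8]. Appendix B gives a fuller comparison.

## 2 Theoretical analysis of greedy selection

An instance consists of nonzero vectors $d_1,\dots,d_n,q\in\mathbb Q^m$ and an integer $1\le k\le n$. Its bit length is $L$. A *$k$-set* is a subset of $[n]=\{1,\dots,n\}$ of size $k$. For $x\in\mathbb R^n$, put
$$d(x)=\sum_i x_id_i,\qquad a(x)=\langle d(x),q\rangle,$$
and identify each set with its indicator vector. The value of a $k$-set is $\mathrm{val}(S)=\cos(d(S),q)$, taken to be $0$ if $d(S)=0$. The largest value is $\mathrm{OPT}$.

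### 2.1 Limitations of the greedy heuristic

The heuristic of [1] repeatedly adds the candidate that gives the current sum the largest cosine. It can use up vectors that are needed later to cancel others.

Fix a small $\theta>0$, let $q=(1,0,0)$ and $k=3s$, and take $s$ copies of each of the four vectors
$$u_\pm=(2\theta,\pm2,0),\qquad v_\pm=\big(\theta,-1,\pm\sqrt{3+3\theta^2}\big).$$
They have equal lengths, so normalizing them changes nothing. The copies of $u_+,v_+,v_-$ sum to $(4\theta s,0,0)$. Hence $\mathrm{OPT}=1$.

When the current sum is a nonnegative multiple of $q$, the heuristic prefers $u_\pm$ to $v_\pm$, because $u_\pm$ has a larger component along $q$ and a smaller orthogonal component. It then takes $u_\mp$, the only choice that gives cosine $1$. After $2s$ steps only the vectors $v_\pm$ remain. The final sum has first two coordinates $(5\theta s,-s)$, so its cosine is at most $5\theta$ for every $s$.

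Thus the heuristic has no constant approximation ratio. On the same instances, $\Gamma_1$ tends to $1$ as $s$ grows.

### 2.2 Fractional sum vectors for retrieval

The remedy is to keep a fractional plan for the selections not yet made. Let
$$P_k=\Big\{x\in[0,1]^n:\sum_ix_i=k\Big\},\qquad G(x)=\Big(1-\frac1k\Big)\|d(x)\|^2+\sum_ix_i\|d_i\|^2 .$$

**Proposition 1.** *Given a rational $x\in P_k$ with $a(x)>0$, one can find in deterministic polynomial time a $k$-set $S$ with $a(S)>0$ and*
$$\frac{\|d(S)\|^2}{a(S)^2}\le\frac{G(x)}{a(x)^2}.$$

The procedure selects one vector at a time. Let $F=F(x)=\{i:0<x_i<1\}$ and $r=\sum_{i\in F}x_i$. Selecting $j\in F$ replaces $x$ by the point $x^j$ with
$$x^j_j=1,\qquad x^j_i=\frac{r-1}{r-x_j}\,x_i\quad(i\in F\setminus\{j\}),\qquad x^j_i=x_i\quad(i\notin F).\tag{2}$$
The choice of $j$ is guided by the potential
$$\Phi(x)=\|d(x)\|^2+\min_{z\in\mathbb R^m}\sum_{i\in F(x)}x_i\|d_i-z\|^2.\tag{3}$$
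Under Brewer's distribution on $j$, the mean of $x^j$ is $x$ and the mean of $\Phi$ does not increase. It follows that some choice does not increase $\Phi/a^2$. Appendix C contains the full proof.

## 3 The approximation threshold of VRSD

### 3.1 Problem definition and complexity

We use three promise problems. In each, the parameter is $k$.

**Definition 1 (Gap-VRSD).** Fix $\varepsilon\in(0,1)$ and functions $0<\rho(k)<c(k)\le1$ whose squares are rational and computable in time polynomial in $k$. The input is a VRSD instance whose candidates are unit vectors of relevance exactly $\rho$. Distinguish $\mathrm{OPT}=c$ from $\mathrm{OPT}\le\Gamma_{1-\varepsilon}(c,\rho,k)$.

**Definition 2 (Zero-Sum$_\varepsilon$).** The input consists of rational unit vectors $w_1,\dots,w_n$ and an integer $k$. Write $w(S)=\sum_{i\in S}w_i$. Distinguish the case that some $k$-set has $w(S)=0$ from the case that every $k$-set has $\|w(S)\|^2\ge(1-\varepsilon)k$.

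**Definition 3 (Label Cover$_{\delta,t}$).** The input is a simple biregular bipartite graph $(U,V,E)$ with $|U|=k$ and right degree $t$, a nonempty alphabet $\Sigma_w$ for each vertex $w$, and a map $\pi_e:\Sigma_u\to\Sigma_v$ for each edge $e=uv$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. Distinguish the case that some labeling satisfies all edges from the case that every labeling satisfies at most a $\delta$ fraction.

We use Gap-ETH in its randomized form, as in [5]. We say that a problem *needs exponent $\Omega(k)$* if it has no algorithm running in time $f(k)L^{o(k)}$, for any function $f$. The following result is known.

**Fact 1.** *For every $\delta>0$, there is $t\ge2$ such that Label Cover$_{\delta,t}$ is NP-hard. There is also $t\ge2$ such that, under Gap-ETH, it needs exponent $\Omega(k)$.*

The first statement is Raz's parallel repetition theorem [4] applied to the clause–variable game of Feige's 3SAT-5 [3]. The second follows from [5, Theorem 9]. That theorem gives the lower bound for every $t\ge2$ and $\delta'>0$, with this negative case: under every labeling of $U$, fewer than a $\delta'$ fraction of the right vertices receive the same projected label from two distinct neighbors. At most a $\delta'+1/t$ fraction of the edges can then be satisfied.

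To keep all coordinates rational, we write $\mathrm{rt}(r)$ for a rational vector of squared norm $r$, where $r\ge0$ is rational. Such a vector is computable in polynomial time. Write $r=r_1r_2/r_2^2$ with integers $r_1,r_2$ and expand $r_1r_2$ in binary. Each power of two is a square or a sum of two equal squares.

**Lemma 1.** *Fix $\varepsilon\in(0,1)$. Suppose we are given $k\ge2$ and subsets $X_1,\dots,X_n$ of a finite set $W$, each of size $|W|/k$. Let $\nu_S(\omega)=|\{i\in S:\omega\in X_i\}|$. Distinguishing the following cases is NP-hard and, under Gap-ETH, needs exponent $\Omega(k)$:*

- *some $k$ of the sets partition $W$;*
- *every $k$-set $S$ has $\mathbb E_{\omega\in W}(\nu_S(\omega)-1)^2\ge1-\varepsilon$.*

*Proof.* Choose an integer $p$ with $\eta:=1/(p+1)\le\varepsilon/2$. We reduce from Label Cover with $\delta=\eta^7/8$. Let $D$ be the left degree, so that $kD=t|V|$.

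**1. Construction.** Identify each right alphabet with a subset of $\{0,1\}^\ell$, where $\ell=\lceil\log_2\max_v|\Sigma_v|\rceil$. Let $Z=\mathbb Z_t^{\ell+1}$. For $z\in Z$, define
$$h_\beta(z)=z_0+\sum_{i=1}^\ell\beta_iz_i\in\mathbb Z_t .$$
For uniform $z$, these values are uniform and pairwise independent. Indeed, for $\beta\ne\beta'$ the difference $h_\beta-h_{\beta'}$ has a coefficient $\pm1$ and does not involve $z_0$.

At each $v\in V$, number the incident edges bijectively by $\iota(e)\in\mathbb Z_t$. Put $s=D|Z|/t$. Let $W$ be the disjoint union of
$$W_1=[p]\times V\times Z\qquad\text{and}\qquad W_2=U\times[s].$$
Then $|W_1|=pks$ and $|W_2|=ks$, so $W_2$ is an $\eta$ fraction of $W$. For $u\in U$ and $\sigma\in\Sigma_u$, define
$$X_{u,\sigma}=\big\{(i,v,z)\in W_1: e=uv\in E,\ h_{\pi_e(\sigma)}(z)=\iota(e)\big\}\ \cup\ \big(\{u\}\times[s]\big).$$
This set has size $(p+1)s=|W|/k$. Since $t$ is constant, the construction takes polynomial time. It preserves $k$.

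**2. Completeness.** Let $(\sigma_u),(\beta_v)$ satisfy all edges, and take the sets $X_{u,\sigma_u}$. They partition $W_2$. The point $(i,v,z)$ lies in exactly one of them, namely the one with $\iota(uv)=h_{\beta_v}(z)$.

**3. Soundness.** Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Let $S$ consist of $k$ pairs $(u,\sigma)$, of which $n_u$ have first entry $u$. Then $\mathbb E_un_u=1$. Put $B=\mathbb E_un_u^2$.

The mean of $(\nu_S-1)^2$ on $W_2$ is $B-1$. If $\eta(B-1)\ge1$, we are done. We may therefore assume $B\le2/\eta$.

For $e=uv$, let $n_{e,\beta}$ count the pairs $(u,\sigma)\in S$ with $\pi_e(\sigma)=\beta$. Let $m_{v,\beta}$ be the average of $n_{e,\beta}$ over the edges at $v$. Choose $\beta_v$ to maximize $m_{v,\beta}$, and put
$$\mu_v=\sum_\beta m_{v,\beta},\qquad g_v=\min(1,m_{v,\beta_v}).$$
The number $\mu_v$ is the average of $n_u$ over the neighbors of $v$. Biregularity gives $\mathbb E_v\mu_v=1$ and $\mathbb E_v\mu_v^2\le B$.

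Label each $v$ by $\beta_v$. Label each $u$ by a uniformly random $\sigma$ with $(u,\sigma)\in S$, or arbitrarily if there is none. The edge $e=uv$ is satisfied with probability at least $p_e=n_{e,\beta_v}/n_u$, where $0/0=0$. Thus $\mathbb E_ep_e^2\le\mathbb E_ep_e\le\delta$. Two applications of Cauchy–Schwarz give
$$\mathbb E_vg_v^2\le\mathbb E_vm_{v,\beta_v}=\mathbb E_{e=uv}[n_up_e]\le\sqrt{B\delta},\qquad \mathbb E_v[\mu_vg_v]\le B^{3/4}\delta^{1/4}\le\eta.\tag{4}$$

Now fix $i$ and $v$. We have $\nu_S(i,v,z)=\sum_\beta Y_\beta(z)$, where $Y_\beta(z)=n_{e,\beta}$ for the edge $e$ at $v$ numbered $h_\beta(z)$. The variables $Y_\beta$ are pairwise independent, take nonnegative integer values, and have means $m_{v,\beta}$. Hence
$$\mathbb E_z(\nu_S-1)^2\ge\sum_\beta\operatorname{Var}Y_\beta\ge\sum_\beta\max\big(0,\,m_{v,\beta}-m_{v,\beta}^2\big)\ge\mu_v(1-g_v).$$
By (4), the mean of $(\nu_S-1)^2$ on $W_1$ is at least $1-\eta$. Its mean on $W$ is therefore at least $(1-\eta)^2\ge1-\varepsilon$. ∎

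**Lemma 2.** *For every $\varepsilon\in(0,1)$, Zero-Sum$_\varepsilon$ is NP-hard and, under Gap-ETH, needs exponent $\Omega(k)$.*

*Proof.* Take an instance from Lemma 1. The vector $k\mathbf 1_{X_i}-\mathbf 1_W$ has squared norm $(k-1)|W|$. Thus
$$w_i=(k\mathbf 1_{X_i}-\mathbf 1_W)\otimes\mathrm{rt}\Big(\frac1{(k-1)|W|}\Big)$$
is a rational unit vector. Every $k$-set satisfies $\|w(S)\|^2=\frac{k^2}{k-1}\mathbb E_\omega(\nu_S(\omega)-1)^2$. This is $0$ for a partition, and at least $(1-\varepsilon)k$ in the negative case. ∎

Obtaining W[1]-hardness in the same way would require W[1]-hardness of gap Label Cover, which is a form of PIH. We avoid this by exploiting cancellation between signed coordinates.

Each variable of a constraint system will be represented by $M$ selected vectors, whose labels form a distribution. An inconsistency between two distributions contributes order $M^2$ to the squared norm, while the threshold $(1-\varepsilon)k$ has order $M$. Coordinates of negligible length can therefore enforce *every* constraint almost exactly. It remains to find a system in which consistent distributions reveal a clique as soon as a small fraction of them have a label of noticeable probability. The rows and columns of a bivariate polynomial, familiar from low-degree testing [15], have this property.

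**Lemma 3.** *For every $\varepsilon\in(0,1)$, Zero-Sum$_\varepsilon$ is W[1]-hard under deterministic many-one FPT reductions.*

*Proof.* We reduce from deciding whether a simple graph $H$ on $N$ vertices has a clique of size $h$. This problem is W[1]-hard in the parameter $h$ [13]. Assume that $h\ge2$ and that $H$ has an edge.

Fix $\gamma\le\varepsilon/9$ with $1/\gamma$ a positive integer, and set
$$\theta=\gamma^h,\qquad R=\frac{2h}\theta,\qquad K=\frac{R+h^2}\gamma,\qquad J=K+R+\binom h2,$$
$$\eta=\frac\gamma J,\qquad\zeta=\frac\theta6,\qquad M=\frac J{\eta^2\zeta^2},\qquad k=MJ.$$
These numbers depend only on $h$ and $\gamma$, and $R,K,J,M$ are integers.

**1. Variables and tests.** Choose a prime $p$ between $K\lceil N^{1/h}\rceil$ and twice that number. Regard $1,\dots,K$ as distinct elements of $\mathbb F_p$. Let $\mathcal P$ be the set of univariate polynomials over $\mathbb F_p$ of degree less than $h$. Then
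$$N\le|\mathcal P|=p^h\le(4K)^hN.$$
Identify the vertices of $H$ with distinct members of $\mathcal P$.

There are $J$ variables, of three kinds.

- A *row* $a\in[K]$ takes a label $f\in\mathcal P$.
- A *column* $b\in[R]$ takes a label $g\in\mathcal P$.
- A *pair* $(i,j)$, with $1\le i<j\le h$, takes as its label an ordered pair $(f,f')$ of adjacent vertices of $H$.

A *test* has a first and a second variable. Each of the two reports a value determined by its label.

- For each row $a$ and column $b$, there is a test in which the row reports $f(b)$ and the column reports $g(a)$.
- For each pair $(i,j)$ and column $b$, there is a test in which the pair reports $(f(b),f'(b))$ and the column reports $(g(i),g(j))$.

The column is always the second variable.

**2. Vectors.** For a variable $u$ and a label $\sigma$ of $u$, define a vector $\varphi_{u,\sigma}$ with two kinds of coordinates.

- For each variable $u'$, there is a coordinate equal to $\mathbf 1[u'=u]-1/J$.
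- For each test $\tau$ and each possible report $y$, there is a coordinate $(\tau,y)$. It equals $+1$ if $u$ is the first variable of $\tau$ and $\sigma$ reports $y$. It equals $-1$ if $u$ is the second variable and $\sigma$ reports $y$. Otherwise it equals $0$.

Two variables share at most one test. If $u$ occurs in $\deg u$ tests, then
$$\|\varphi_{u,\sigma}\|^2=1-1/J+\deg u\le J.$$
Consequently,
$$\lambda_u=\frac{1-\eta^2\|\varphi_{u,\sigma}\|^2}{1-1/M}$$
does not depend on $\sigma$ and is at least $1-\gamma$.

Give each $(u,\sigma)$ a private block of coordinates, and add one block shared by all vectors. For each $l\in[M]$, create a vector $w_{u,\sigma,l}$ that equals

- $(e_l-\frac1M\mathbf 1)\otimes\mathrm{rt}(\lambda_u)$ on the private block of $(u,\sigma)$, where $e_l,\mathbf 1\in\mathbb R^M$;
- $\eta\varphi_{u,\sigma}$ on the shared block;
- zero elsewhere.

These are rational unit vectors. The construction takes time polynomial in $N$, multiplied by a computable function of $h$.

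For a set $S$ of $k$ such vectors, put $x_{u,\sigma}=|\{l:(u,\sigma,l)\in S\}|/M$. Then $0\le x_{u,\sigma}\le1$ and $\sum_{u,\sigma}x_{u,\sigma}=J$. A sum of $j$ distinct vectors $e_l-\frac1M\mathbf 1$ has squared norm $j-j^2/M$. Therefore
$$\|w(S)\|^2=M\sum_{u,\sigma}\lambda_ux_{u,\sigma}(1-x_{u,\sigma})+\eta^2M^2\Big\|\sum_{u,\sigma}x_{u,\sigma}\varphi_{u,\sigma}\Big\|^2.\tag{5}$$

**3. Completeness.** Let $f_1,\dots,f_h$ form a clique. By interpolation, there is a polynomial $Q(X,Y)$ of degree less than $h$ in each variable with $Q(i,Y)=f_i(Y)$ for $i\in[h]$.

Label row $a$ by $Q(a,\cdot)$, column $b$ by $Q(\cdot,b)$, and pair $(i,j)$ by $(f_i,f_j)$. The two reports agree in every test. For each variable, select all $M$ vectors belonging to its label. Both terms of (5) vanish.

**4. A short sum gives consistent distributions.** Conversely, suppose that a $k$-set $S$ has $\|w(S)\|^2<(1-9\gamma)k$. We will find a clique.

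The second term of (5) is less than $MJ$, so $\|\sum x_{u,\sigma}\varphi_{u,\sigma}\|<\zeta$. The coordinate of this vector indexed by $u$ is $m_u-1$, where $m_u=\sum_\sigma x_{u,\sigma}$. Thus $|m_u-1|\le\zeta$.

Define a probability distribution on the labels of $u$ by $\mu_u(\sigma)=x_{u,\sigma}/m_u$. This normalization changes the mass of any set of labels by at most $\zeta$. For a test $\tau$ on variables $u$ and $v$, the coordinate $(\tau,y)$ now gives
$$\Big|\Pr_{\mu_u}[u\text{ reports }y\text{ in }\tau]-\Pr_{\mu_v}[v\text{ reports }y\text{ in }\tau]\Big|\le3\zeta=\theta/2.\tag{6}$$

**5. The rows have likely labels.** The first term of (5) gives
$$(1-\gamma)\Big(J-\sum_{u,\sigma}x_{u,\sigma}^2\Big)<(1-9\gamma)J,$$
so $\sum x_{u,\sigma}^2>8\gamma J$. Let $\kappa_u=\max_\sigma\mu_u(\sigma)$. Since $\sum_\sigma x_{u,\sigma}^2\le m_u^2\kappa_u\le2\kappa_u$, we obtain $\sum_u\kappa_u>4\gamma K$. At most $\gamma K$ variables are not rows. Hence
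$$\frac1K\sum_{\text{rows }a}\kappa_a>3\gamma.\tag{7}$$
For each row $a$, fix a label $f_a^*$ of probability $\kappa_a$.

**6. One polynomial explains many columns.** Draw a uniform column $b$ and then a label $g\sim\mu_b$. Let
$$A=\{a\in[K]:g(a)=f_a^*(b)\}.$$
By (6) and (7), $\mathbb E|A|/K\ge3\gamma-\theta/2\ge2\gamma$.

Independently, draw a uniform $h$-element subset $I$ of $[K]$. Jensen's inequality and $h/K\le\gamma$ give
$$\Pr[I\subseteq A]\ge\mathbb E\Big[\Big(\frac{\max(0,|A|-h)}K\Big)^h\Big]\ge\gamma^h=\theta.$$
Fix a set $I$ with $\Pr_{b,g}[I\subseteq A]\ge\theta$. Let $Q(X,Y)$ be the polynomial of degree less than $h$ in each variable with $Q(a,\cdot)=f_a^*$ for all $a\in I$. When $I\subseteq A$, the polynomials $g$ and $Q(\cdot,b)$ agree at $h$ points, so they are equal. Thus
$$\Pr_{b,g}\big[g=Q(\cdot,b)\big]\ge\theta.\tag{8}$$

**7. The polynomial encodes a clique.** Fix a pair $(i,j)$. Apply (6) to its test with column $b$ and the report $(Q(i,b),Q(j,b))$. Averaging over $b$ and using (8), we get
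$$\Pr_{b,\ (f,f')\sim\mu_{(i,j)}}\big[f(b)=Q(i,b)\text{ and }f'(b)=Q(j,b)\big]\ge\theta/2=h/R .$$
Here $b$ and $(f,f')$ are independent. So some label $(f,f')$ satisfies both equalities for at least $h$ columns. This forces $f=Q(i,\cdot)$ and $f'=Q(j,\cdot)$.

Consequently, $Q(i,\cdot)$ and $Q(j,\cdot)$ are adjacent vertices of $H$ for all $1\le i<j\le h$. They form a clique of size $h$. If $H$ has no such clique, every $k$-set therefore has $\|w(S)\|^2\ge(1-9\gamma)k\ge(1-\varepsilon)k$. ∎

The lower bounds for VRSD now follow.

**Theorem 1.**

*(a) For every choice of $\varepsilon,\rho,c$ in Definition 1, Gap-VRSD is NP-hard and W[1]-hard. Under Gap-ETH, it needs exponent $\Omega(k)$.*

*(b) Fix $\varepsilon\in(0,1)$. For $0/1$ candidates of equal length and the all-ones query, distinguishing $\mathrm{OPT}=1$ from $\mathrm{OPT}\le1/\sqrt{2-\varepsilon}$ is NP-hard. Under Gap-ETH, it needs exponent $\Omega(k)$.*

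*Proof.* (a) Given an instance of Zero-Sum$_\varepsilon$, keep $k$ and define
$$d_i=\Big(\mathrm{rt}(\rho^2),\ \mathrm{rt}\big(\rho^2/c^2-\rho^2\big),\ w_i\otimes\mathrm{rt}\big(1-\rho^2/c^2\big)\Big),\qquad q=\big(\mathrm{rt}(\rho^2),0,0\big).$$
Each $d_i$ is a unit vector of relevance $\rho$. Every $k$-set has positive value, and
$$\frac1{\mathrm{val}(S)^2}=\frac{k^2\rho^2/c^2+(1-\rho^2/c^2)\|w(S)\|^2}{k^2\rho^2}=\frac1{c^2}+\frac{\|w(S)\|^2}{k^2}\Big(\frac1{\rho^2}-\frac1{c^2}\Big).$$
The two cases of Definition 2 thus become the two cases of Definition 1. Apply Lemmas 2 and 3.

(b) Take an instance from Lemma 1, and let $d_i=\mathbf 1_{X_i}$ and $q=\mathbf 1_W$. Every $k$-set has $\mathbb E_\omega\nu_S(\omega)=1$. Hence
$$\mathrm{val}(S)^{-2}=\mathbb E_\omega\nu_S(\omega)^2=1+\mathbb E_\omega(\nu_S(\omega)-1)^2.$$
This equals $1$ for a partition and is at least $2-\varepsilon$ in the negative case. ∎

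A lower bound on relevance is essential for signed vectors. Taking $c=1$, $\rho=2^{-k}$ and $\varepsilon=1/2$ shows that, even for unit vectors, distinguishing $\mathrm{OPT}=1$ from $0<\mathrm{OPT}\le\sqrt{2k}\,2^{-k}$ is both NP-hard and W[1]-hard.

### 3.2 Consequences for dynamic programming

It is argued in [1] that the dynamic program for Subset Sum does not extend to VRSD, because the length of the target sum is unknown. The answer in fact depends on the dimension.

If all coordinates are integers in $[-B,B]$, there are at most $(k+1)(2kB+1)^m$ possible pairs of a cardinality at most $k$ and a sum. One can tabulate the reachable pairs and then choose the best sum. This is pseudo-polynomial for fixed $m$.

When $m$ is part of the input, Theorem 1(b) gives strong NP-hardness. Unless P = NP, no pseudo-polynomial algorithm achieves any constant ratio above $1/\sqrt2$.

### 3.3 An optimal algorithm for vector retrieval

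We assume $\mathrm{OPT}>0$. This can be checked by summing the $k$ largest numbers $\langle d_i,q\rangle$. For unit vectors, the following algorithm has no tuning parameter.

> **Algorithm 1: Relax and select**
>
> **Input:** unit vectors $d_1,\dots,d_n$, a query $q$, and $k$.
> **Output:** a $k$-set.
>
> 1. Minimize $\Psi(y)=(1-\frac1k)\|d(y)\|^2+\frac1k(\sum_iy_i)^2$ subject to $a(y)=1$ and $0\le ky_j\le\sum_iy_i$ for all $j$.
> 2. Set $x=ky/\sum_iy_i$.
> 3. While $F(x)\ne\emptyset$: among the $j\in F(x)$ with $a(x^j)>0$, choose one minimizing $\Phi(x^j)/a(x^j)^2$, and replace $x$ by $x^j$.
> 4. Return $\{i:x_i=1\}$.

Steps 3 and 4 are the procedure of Proposition 1. For step 1, we use the theorem that convex quadratic programs with rational data can be solved exactly in polynomial time [14].

**Theorem 2.**

*(a) For unit candidates, Algorithm 1 runs in deterministic polynomial time and returns a set $S$ of positive value. For every $k$-set $T$ whose mean relevance $\rho_T$ is positive,*
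$$\frac1{\mathrm{val}(S)^2}\le\frac{1-1/k}{\mathrm{val}(T)^2}+\frac1{k\rho_T^2}.$$
*In particular, if all relevances are at least $\rho>0$, then $\mathrm{val}(S)\ge\Gamma_1(\mathrm{OPT},\rho,k)$.*

*(b) Suppose that $\langle d_i,d_j\rangle\ge0$ for all $i,j$, with arbitrary lengths and an arbitrary query. Then a $k$-set of value at least $\mathrm{OPT}/\sqrt2$ can be found in deterministic polynomial time.*

*Proof.* (a) We use the Charnes–Cooper substitution [27]. The map $x\mapsto y=x/a(x)$ is a bijection from $\{x\in P_k:a(x)>0\}$ to the feasible region of step 1. Step 2 is its inverse. The minimum in step 1 is attained, since $\Psi(y)\ge\|y\|^2/k$ on this closed nonempty region.

For unit vectors, $\sum_ix_i\|d_i\|^2=k=(\sum_ix_i)^2/k$. Hence $\Psi(y)=G(x)/a(x)^2$, and step 2 produces a minimizer of this ratio. Proposition 1 gives $a(S)>0$ and
$$\frac1{\mathrm{val}(S)^2}\le\|q\|^2\frac{G(T)}{a(T)^2}=\frac{1-1/k}{\mathrm{val}(T)^2}+\frac{k\|q\|^2}{a(T)^2}.$$
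Substitute $a(T)=k\rho_T\|q\|$. For the last assertion, take $T$ optimal.

(b) Scale $q$ so that all $\langle d_i,q\rangle$ are integers. Let $A$ be the sum of the $k$ largest of them. For each number $s=(1+\frac1{4k})^j\le A$, with $j=0,1,\dots$, minimize the convex quadratic $G(x)$ subject to $x\in P_k$ and $a(x)\ge s$. Round each minimizer by Proposition 1, and return the best set $S$. There are $O(k\log(2A))$ programs, each of polynomial size.

Let $T$ be optimal. Since $1\le a(T)\le A$, one of the thresholds satisfies $s\le a(T)\le(1+\frac1{4k})s$. The inner products are nonnegative, so $\sum_{i\in T}\|d_i\|^2\le\|d(T)\|^2$. Thus $G(T)\le(2-\frac1k)\|d(T)\|^2$, and
$$\frac1{\mathrm{val}(S)^2}\le\|q\|^2\frac{G(T)}{s^2}\le\Big(1+\frac1{4k}\Big)^2\Big(1-\frac1{2k}\Big)\frac2{\mathrm{OPT}^2}\le\frac2{\mathrm{OPT}^2}.$$
The last step uses $1+u\le e^u$. ∎

Together, Theorems 1 and 2 show that $\lambda=1$ is the best constant in (1). They also give exact approximation ratios.

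**Corollary 1.** *Assume P ≠ NP.*

*(a) The best constant approximation ratio achievable in polynomial time for nonnegative candidates is $1/\sqrt2$.*

*(b) Fix a rational $\tau>0$. For unit candidates of relevance at least $\sqrt{\tau/(k+\tau)}$, the best constant ratio is $\sqrt{\tau/(1+\tau)}$. If FPT ≠ W[1], this remains true for FPT algorithms.*

*Proof.* Part (a) combines Theorems 1(b) and 2(b). In part (b), $\rho^{-2}-1=k/\tau$. Theorem 2(a) gives
$$\Big(\frac{\mathrm{OPT}}{\mathrm{val}(S)}\Big)^2\le1+\frac{\rho^{-2}-1}k,\tag{9}$$
and the right side equals $1+1/\tau$. Theorem 1(a) with $c=1$ excludes every ratio above $(1+(1-\varepsilon)/\tau)^{-1/2}$. Let $\varepsilon\to0$. ∎

### 3.4 Time complexity analysis

Algorithm 1 solves one convex quadratic program in $n$ variables and then performs $O(knm)$ arithmetic operations (Appendix C). Its selection phase therefore has the same arithmetic cost as the greedy heuristic. Combining it with exhaustive search gives an approximation scheme.

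**Corollary 2.** *Fix a rational $\rho\in(0,1)$ and let $b=\rho^{-2}-1$. For unit candidates of relevance at least $\rho$, a $(1-\alpha)$-approximation can be found in time $n^{b/(2\alpha)}L^{O(1)}$. For computable $f$, time $f(\alpha)L^{O(1)}$ is impossible unless FPT = W[1]. Under Gap-ETH, time $f(\alpha)L^{o(1/\alpha)}$ is impossible.*

*Proof.* If $k<b/(2\alpha)$, examine all $k$-sets. Otherwise, run Algorithm 1. Inequality (9) holds for every $\rho$, so the ratio is at least $(1+2\alpha)^{-1/2}\ge1-\alpha$.

For the lower bounds, apply Theorem 1(a) with $c=1$ and $\varepsilon=1/2$. The two cases are $\mathrm{OPT}=1$ and $\mathrm{OPT}\le(1+b/(2k))^{-1/2}=1-\Omega_\rho(1/k)$. An approximation scheme run with a suitable $\alpha=\Theta_\rho(1/k)$ distinguishes them. ∎

## 4 Conclusion

The NP-completeness of VRSD extends to an exact approximation threshold. For normalized candidates above a relevance cutoff, one convex program followed by greedy rounding attains $\Gamma_1$. No polynomial-time algorithm improves the constant in this guarantee unless P = NP, and no fixed-parameter algorithm does so unless FPT = W[1]. For nonnegative candidates, the polynomial-time threshold is the ratio $1/\sqrt2$.

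## Appendix A. Limitations

The lower bounds concern worst-case instances whose dimension is part of the input. Better guarantees are possible in low dimension. We report no experiments and make no claim about downstream retrieval quality.

Lemma 3 uses signed coordinates. We therefore exclude an FPT improvement on the ratio $1/\sqrt2$ for nonnegative vectors only under Gap-ETH. We leave open whether FPT ≠ W[1] suffices in that case.

## Appendix B. Extended related work

**Retrieval and vector sums.** Recent work on diverse retrieval studies other objectives, including binary quadratic programs [23] and welfare functions [24]. Eremeev, Kel'manov and Pyatkin [20] prove strong NP-hardness and inapproximability for minimizing the squared norm of a subset sum divided by its cardinality. Shenmaier [22] determines the threshold for the longest subset sum. Charikar, Newman and Nikolov [21] prove a gap of zero versus $\Omega(\sqrt n)$ for discrepancy. Zero-Sum$_\varepsilon$ is a gap of the same kind for $k$-sets, with the optimal leading constant.

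**Quadratic loads.** For linear congestion games, the approximation factor $2$ is attainable up to an arbitrarily small loss [7, 6], and improving it is NP-hard [6]. The constant in our nonnegative case has the same origin, the second moment of a Poisson variable of mean one. In a congestion game, each player chooses exactly one strategy. Lemma 1 must handle arbitrary $k$-sets, and the block $W_2$ serves this purpose. Convex relaxations with a linear diagonal term, such as $G$, are familiar from scheduling [26].

**Rounding.** The quantity $G(x)$ is the second moment of a sum of $k$ independent draws from $x/k$, as in Maurey's empirical method. Sampling without replacement is known to do at least as well for Sampford sampling [9] and pivotal sampling [10]. The existence part of Proposition 1 also follows from these comparisons. Appendix C gives a self-contained deterministic version based on Brewer's method [8]. Tinarrage [11] and Pinasco [12] obtain sharp dimension-dependent bounds for Euclidean rounding. Their sharpness is geometric, whereas Theorem 1 is a computational obstruction that applies even when a perfect selection exists.

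**Parameterized hardness.** Exact vector-sum problems are known to be W[1]-hard [25]. PIH is known under ETH [19]. Encoding a clique algebraically and checking short projections of the encoding is a standard way to create parameterized gaps, as in [16]. Steps 4–7 of Lemma 3 are close in spirit to Baby PIH and its average version [17, 18], in which variables receive lists of labels and all constraints must be met. Our argument uses distributions in place of lists, and identity (5) turns their spread into the exact constant needed for VRSD.

## Appendix C. Proof of Proposition 1

**1. The potential at the start and at the end.** In (3), choose $z=d(x)/k$ and extend the sum to all indices. This gives
$$\Phi(x)\le\|d(x)\|^2+\sum_ix_i\|d_i\|^2-\frac{\|d(x)\|^2}k=G(x).$$
If $x$ is integral, then $\Phi(x)=\|d(x)\|^2$. It therefore suffices to reach an integral point while keeping $a$ positive and never increasing $\Phi/a^2$.

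**2. A random step with mean $x$.** Suppose that $F=F(x)$ is nonempty. Then $r=\sum_{i\in F}x_i$ is a positive integer, and $0\le(r-1)/(r-x_j)<1$ for $j\in F$. By (2), $x^j\in P_k$ and $F(x^j)\subseteq F\setminus\{j\}$.

Put $o_j=x_j/(1-x_j)$ and $O=\sum_{j\in F}o_j$. Draw $j\in F$ with probability
$$p_j=\frac{o_j(r-x_j)}Z>0,\qquad Z=\sum_{j\in F}o_j(r-x_j)=(r-1)O+r.$$
For $i\in F$,
$$\mathbb E\,x_i^j=\frac{o_i(r-x_i)+x_i(r-1)(O-o_i)}Z=\frac{r\,o_i(1-x_i)+x_i(r-1)O}Z=x_i.$$
Hence $\mathbb E\,x^j=x$.

**3. The mean potential does not increase.** The minimum in (3) is attained at $z=\frac1r\sum_{i\in F}x_id_i$. Put $u_i=d_i-z$, so that $\sum_{i\in F}x_iu_i=0$. Since $x^j$ and $x$ have the same total on $F$,
$$d(x^j)-d(x)=\sum_{i\in F}x_i^ju_i=u_j-\frac{r-1}{r-x_j}x_ju_j=\frac{r(1-x_j)}{r-x_j}\,u_j .$$
The last coefficient lies in $(0,1]$ because $r\ge1$. The left side has mean zero, so
$$\mathbb E\|d(x^j)\|^2\le\|d(x)\|^2+\mathbb E\|u_j\|^2.$$
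Using the same $z$, the second term of $\Phi(x^j)$ is at most $\sum_{i\in F}x_i^j\|u_i\|^2-\|u_j\|^2$. The mean of this expression is
$$\sum_{i\in F}x_i\|u_i\|^2-\mathbb E\|u_j\|^2.$$
Adding the two estimates gives $\mathbb E\,\Phi(x^j)\le\Phi(x)$.

**4. A good deterministic step.** Let $\xi=\sqrt{\Phi(x)}/a(x)$. By Jensen's inequality,
$$\mathbb E\sqrt{\Phi(x^j)}\le\sqrt{\Phi(x)}=\xi\,\mathbb E\,a(x^j)\le\xi\,\mathbb E\max\big(0,a(x^j)\big).$$
Some $j$ has $a(x^j)>0$, because $a(x)>0$. If every such $j$ satisfied $\sqrt{\Phi(x^j)}>\xi\,a(x^j)$, the displayed inequality would fail. Thus some $j$ has
$$a(x^j)>0\qquad\text{and}\qquad\frac{\Phi(x^j)}{a(x^j)^2}\le\frac{\Phi(x)}{a(x)^2}.$$
Minimizing this rational ratio over the indices with $a(x^j)>0$ finds such a step.

**5. Running time.** Each step sets a new coordinate to $1$, so there are at most $k$ steps. For nonempty $F$, the second term of $\Phi$ equals
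$$\sum_{i\in F}x_i\|d_i\|^2-\frac1r\Big\|\sum_{i\in F}x_id_i\Big\|^2 .$$
Once these sums and $d(x)$ are known, each $\Phi(x^j)$ and $a(x^j)$ takes $O(m)$ arithmetic operations. The total is $O(knm)$.

At every stage, the fractional coordinates are their initial values multiplied by one common factor. This factor is the current integer $r$ divided by the sum of those initial values. All numbers therefore have polynomial bit length. ∎
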